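# Approximate Training of Weston–Watkins and Crammer–Singer Machines in Three Dimensions Is as Hard as Solving Sparse Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of fitting a linear classifier with many classes to noise-free data. We show that there is an absolute constant $\varepsilon_0>0$ for which the following task is as hard as solving general sparse linear systems with polynomially bounded entries and solutions to inverse polynomial accuracy. Given $\ell$ points in $\mathbb R^3$ from $d=\Theta(\ell)$ classes, separable with inverse polynomial margin, find a linear machine with training error at most $\varepsilon_0$. For a system with $N$ non-zero entries, the reduction takes time $O(N^{1+\gamma})$ for any fixed $\gamma>0$.

Unless such systems can be solved in truly subquadratic time, the Weston–Watkins and Crammer–Singer support vector machines therefore need essentially quadratic time in the worst case, even for constant accuracy in the average loss. In contrast, the linear one-vs-all and Lee–Lin–Wahba machines in $\mathbb R^3$ can be trained to inverse polynomial accuracy in time $O(\ell^{3/2+\gamma})$. The main tool is a numerically stable PCP theorem for real linear equations: satisfying most equations of a solvable sparse system is as hard as satisfying all of them.

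## 1 Introduction

When there are many classes, training time often decides which support vector machine (SVM) is used. Dogan, Glasmachers, & Igel [15] developed decomposition solvers for the all-in-one machines of Weston & Watkins (WW, [30]), Crammer & Singer (CS, [10]), and Lee, Lin, & Wahba (LLW, [24]). They found these machines more accurate than the one-vs-all method (OVA), but slower, and they attributed the difference in speed to a superlinear dependence on the number of classes. Later work has parallelized the solvers and made their iterations cheaper [1, 29].

This leaves three questions. Is the extra cost a property of the solvers or of the problem? Does it disappear if we only ask for the modest accuracy that matters for learning? Is it the same for every all-in-one machine?

We answer them for inputs with three features, relative to one hypothesis: general sparse linear systems cannot be solved in truly subquadratic time. Under this hypothesis, *every* method that returns a linear machine and gets all but a small constant fraction of a separable training set right needs essentially quadratic time. This includes approximate WW and CS training and proper PAC learning. Linear OVA and LLW training is polynomially faster.

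The hardness results for learning multi-class linear classifiers that we know of concern noisy labels (e.g., [12]). Separable data can be fitted by linear programming, so here the question is the exponent of the running time. Reductions that preserve exponents are known from linear systems and linear programs to truss and two-commodity problems [23, 13]. They require *all* constraints of the target problem to be met accurately. The same restriction applies to the hardness of approximating linear systems in $p$-norms [3], where one large residual spoils a solution. A learner may instead ignore a constant fraction of the data, and it chooses which fraction.

Probabilistically checkable proofs (PCPs) are designed for this situation. Short linear PCPs are known over finite fields [18, 4]. Over the integers and reals, PCPs give NP-hardness for systems that are only nearly solvable [19]. We need a construction that keeps a real system solvable, has almost linear size, amplifies numerical errors only polynomially, and can be decoded in almost linear time. To our knowledge none has been given, and providing one is the main part of this study.

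We first recall the machines and state the main theorems. Then we construct the robust linear systems and turn them into training sets. We close by comparing the four machines.

## 2 Multi-Class SVMs

Let $T$ be a list of $\ell$ examples $(x,y)\in[-1,1]^3\times\{1,\dots,d\}$ in which every class occurs. Repetitions are allowed. We consider decision functions

$$x\mapsto\arg\max_c h_c(x),\tag{1}$$

where ties are resolved by a fixed order of the classes. A *linear machine* has scores $h_c(x)=\langle w_c,x\rangle+b_c$. The set $T$ has *margin* $\mu$ if some linear machine with $\sum_c(\|w_c\|^2+b_c^2)\le1$ satisfies $h_y(x)-h_c(x)\ge\mu$ for all $(x,y)\in T$ and $c\neq y$.

Each of the four SVMs minimizes

$$\frac12\sum_c\|w_c\|^2+C\sum_{(x,y)\in T}L(h(x),y)\tag{2}$$

for its own loss $L$. We write $[t]_+=\max\{0,t\}$.

**One-vs-all.** The loss is $[1-h_y]_++\sum_{c\ne y}[1+h_c]_+$, so the problem splits into $d$ binary ones.

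**Weston & Watkins.** The loss is $\sum_{c\ne y}[1-h_y+h_c]_+$.

**Crammer & Singer.** The loss is $\max_{c\ne y}[1-h_y+h_c]_+$.

**Lee, Lin, & Wahba.** The loss is $\sum_{c\ne y}[h_c+1/(d-1)]_+$, and the constraint $\sum_ch_c=0$ is imposed.

In the bias-free kernel versions used in [15], each $h_c$ belongs to a reproducing kernel Hilbert space, and its norm replaces $\|w_c\|$.

## 3 Training Time and Linear Equations

Running times count arithmetic operations. All instances that we construct consist of numbers with logarithmically many bits.

An instance of $\mathrm{SLE}(\alpha)$ of size $N$ consists of an integer matrix $A$ with $N$ non-zero entries and no zero row or column, and an integer vector $b$. All entries are at most $N^\alpha$ in absolute value. It is promised that $Az=b$ has a real solution with $\|z\|_\infty\le N^\alpha$. The task is to find $z$ with $\|Az-b\|_\infty\le N^{-\alpha}$.

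Conjugate gradients solve this problem in $O(N^2)$ exact operations. Kelner [22] recently obtained $\tilde O(N^2)$ bit operations for polynomially conditioned non-singular systems. We know of no smaller exponent. The following unproved hypothesis is in the spirit of [23, 3].

**Hypothesis Q.** For every $\kappa<2$ there is an $\alpha$ such that no randomized algorithm solves $\mathrm{SLE}(\alpha)$ in time $O(N^\kappa)$.

We call a training set *$\beta$-regular* if $\ell\le\beta d$, its coordinates are fractions with denominators at most $\ell^\beta$, and it has margin $\ell^{-\beta}$. A polynomially small margin is unavoidable here, because among $d$ points in the cube two are at distance $O(d^{-1/3})$.

Our main result does not depend on Hypothesis Q.

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ such that for all $\alpha,\gamma>0$ there is a $\beta$ with the following property. An instance of $\mathrm{SLE}(\alpha)$ of size $N$ can be transformed into a $\beta$-regular training set in $\mathbb R^3$. From any linear machine that misclassifies at most $\varepsilon_0\ell$ of its examples, a solution of the instance can be computed. Both steps are deterministic and take time $O(N^{1+\gamma})$.*

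The proof passes through a special kind of linear system. An equation is *elementary* if it has one of the forms

$$z_i=1\qquad\text{or}\qquad \epsilon_1z_{i_1}+\epsilon_2z_{i_2}+\epsilon_3z_{i_3}=0,\quad \epsilon_r\in\{0,\pm1\}.$$

The indices may coincide. The one or three places for variables in an equation are its *slots*. An elementary system is a list of such equations. An equation *holds within* $\eta$ if its two sides differ by at most $\eta$. We write $\mathrm{viol}_\eta(z)$ for the fraction of the equations that do not hold within $\eta$ at $z$. A *solution of size $R$* is an exact solution with $\|z\|_\infty\le R$, where always $R\ge1$.

**Theorem 2.** *There are absolute constants $\nu_0>0$ and $K$ such that the following holds for every $\gamma>0$. An elementary system $S$ with $N\ge2$ equations can be transformed in time $O(N^{1+\gamma})$ into an elementary system $S'$ with at least $N$ equations, in which every variable fills at most $K$ slots, such that:*

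*(a) If $S$ has a solution of size $R$, then $S'$ has a solution of size $N^{O(1)}R$.*

*(b) From any $z'$ with $\mathrm{viol}_\eta(z')\le\nu_0$ in $S'$, one can compute in time $O(N^{1+\gamma})$ a vector at which all equations of $S$ hold within $N^{O(1)}\eta$.*

*The algorithms are deterministic, and the implied constants depend only on $\gamma$.*

Part (b) assumes no bound on $z'$ or on the residuals of the violated equations.

## 4 Robust Linear Systems

We prove Theorem 2 in two stages. The first stage tolerates a fraction of violated equations that is a small negative power of $N$. The second stage doubles this fraction repeatedly. Both use the following normal form.

**Lemma 1.** *An equation with $k$ terms, whose coefficients and right-hand side are integers bounded by $U\ge2$, can be replaced by $O(k\log U)$ elementary equations with new auxiliary variables. A solution of size $R$ extends to one of size $O(kUR)$. If the new equations hold within $\eta$, then the old one holds within $O(kU\eta)$.*

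*Proof.* Write the right-hand side as a multiple of a new variable that is set to 1. Generate the multiples $2^sz_i$ by repeated doubling. Add or subtract them, one at a time, according to the binary expansions of the coefficients, and set the last partial sum to zero. The error in $2^sz_i$ is at most $2^s\eta$, and every further equation contributes at most $\eta$. The error in the variable set to 1 contributes at most $U\eta$. ∎

### 4.1 Encoding on a Grid

This stage adapts known ideas: routing and polynomial extension [2, 25], a test for vanishing on a subgrid [6], and the testing of tensor codes by comparing slices in three directions [5, 28]. Real interpolation is badly conditioned in high degree, so we keep the degree in each variable constant. The grid then has logarithmic dimension, and we can afford to lose only a constant factor per dimension. For this reason the analysis inspects just three directions at each level.

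**Lemma 2.** *Fix a positive multiple $n$ of 3, and let $m=\max\{3,\lceil\log_n3N\rceil\}$. An elementary system $S$ with $N\ge2$ equations can be transformed in time $O(17^mN)$ into an elementary system $S_1$ with at least $N$ equations, such that for some $\nu_1=\Omega(13^{-m})$:*

*(a) A solution of $S$ of size $R$ yields a solution of $S_1$ of size $N^{O(1)}R$.*

*(b) From any assignment with $\mathrm{viol}_\eta\le\nu_1$ in $S_1$, one can compute in time $O(17^mN)$ a vector at which all equations of $S$ hold within $N^{O(1)}\eta$.*

*The implied constants depend only on $n$.*

*Proof.* Let $[n]=\{1,\dots,n\}$. Lines and planes are always parallel to the axes. The *degree* of a polynomial is its largest degree in a single variable. Note that $n^m=O(N)$ and $2^{O(m)}=N^{O(1)}$.

**Routing.** Place the slots of $S$ at distinct points of $[n]^m$, so that the slots of each equation lie on one line in direction 1. Let $\pi$ be a permutation of $[n]^m$ that cycles through the slots of each variable and fixes the unused points. Then $S$ asks for an array $Z_0$ that satisfies the equations and $Z_0=Z_0\circ\pi$.

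We factor $\pi=\pi_1\circ\dots\circ\pi_{2m-1}$, where each factor moves points only along lines of one direction. This is the classical Beneš decomposition. Join the direction-1 line of each $x$ to that of $\pi(x)$, and color the edges of the resulting $n$-regular bipartite multigraph with $n$ colors, which takes linear time [9]. Move each point along its line to the position given by its color. Recurse inside the $n$ hyperplanes, and finish with another move in direction 1.

Introduce arrays $Z_1,\dots,Z_{2m-1}$, and require $Z_j=Z_{j-1}\circ\pi_j$ and $Z_{2m-1}=Z_0$. Together with the original equations, this gives $2m+1$ families of equations, each of the form

$$P(x):=\sum_j\sum_{s\in[n]}a_{j,s}(x)\,Z_j(x[k\leftarrow s])-b(x)=0,\qquad x\in[n]^m.\tag{3}$$

Here $x[k\leftarrow s]$ is $x$ with its $k$-th coordinate replaced by $s$. The direction $k$ depends only on the family, and the coefficients lie in $\{0,\pm1\}$.

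**Extension.** Put $q=8n$. Choose a constant $\Lambda\ge1$ such that, for each $r\le3n$, a univariate polynomial of degree less than $r$ that is bounded by 1 at $r$ points of $[q]$ is bounded by $\Lambda$ on $[q]$.

Extend the arrays $a_{j,s}$ and $b$ to polynomials of degree less than $n$. Their values on $[q]^m$ are integers bounded by $\Lambda^m$, and they can be computed one direction at a time.

Suppose that the $Z_j$ solve (3), and extend them in the same way. Then $P$ has degree less than $2n$ and vanishes on $[n]^m$. Let $V(t)=\prod_{s\in[n]}(t-s)$. Successive division by $V(x_1),\dots,V(x_m)$ gives

$$P(x)=\sum_{i=1}^mV(x_i)\,Q_i(x),\tag{4}$$

where the $Q_i$ have degree less than $2n$. Each extension or division step applies a fixed linear map along one direction. Hence all values on $[q]^m$ are at most $2^{O(m)}R$.

**The new system.** The unknowns are $O(m^2)$ tables on $[q]^m$, one for each $Z_j$ and one for each $Q_i$ of each family. For every plane of $[q]^m$ we write down two groups of equations:

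- On every line of the plane, the finite differences of order $2n$ of every table vanish.
- For every family whose direction $k$ lies in the plane, (4) holds at every point of the plane.

By Lemma 1 and repetition, we turn these into the same number $J=O(m^3)$ of elementary equations for every plane. The result is $S_1$. It has at least $q^m\ge N$ and at most $m^2Jq^m=O(9^mN)$ equations, and (a) holds by construction.

**Good subgrids.** Fix an assignment. A *subgrid* is obtained by fixing some coordinates of $[q]^m$, and a *slice* of a subgrid by fixing one more. The *active directions* of a subgrid of dimension at least 3 are its three free directions of highest index.

Call a plane *good* if all its elementary equations hold within $\eta$. Call a larger subgrid *good* if, in each active direction, at least $3q/4$ of its slices are good.

For each pair of directions, the fraction of bad planes is at most $m^2J\,\mathrm{viol}_\eta$. By Markov's inequality and a union bound over three directions, the largest fraction of bad subgrids with a given set of free directions grows by a factor of at most 12 per dimension. With $\nu_1=12^{-m}/(m^2J)$, the whole grid is therefore good.

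**Decoding a table.** For each good subgrid $G$ we define a polynomial $p_G$ of degree less than $2n$. If $G$ is a plane, interpolate the table at the points whose free coordinates lie in $[2n]$. The difference equations show that $p_G$ is within $E_2=2^{O(m)}\eta$ of the table on $G$. If $G$ is larger, choose $2n$ good slices in its first active direction and interpolate their polynomials.

We claim that if $G$ has dimension $j\ge3$ and $G'$ is a good slice in an active direction, then

$$|p_G-p_{G'}|\le E_j:=8\Lambda^3E_{j-1}\quad\text{on }G'.\tag{5}$$

We use induction on $j$. First let $G'$ and $G''$ be good slices in two different active directions. We show that

$$|p_{G'}-p_{G''}|\le E':=4\Lambda E_{j-1}\quad\text{on }G'\cap G''.\tag{6}$$

For $j=3$, both polynomials are within $E_2$ of the table. For $j>3$, note that when one active direction is fixed, the other two remain active. Hence at least $q/4=2n$ slices $H$ of $G$ in the third active direction are such that $H$, $H\cap G'$, and $H\cap G''$ are all good. On $H\cap G'\cap G''$, consecutive members of the sequence

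$$p_{G'},\quad p_{H\cap G'},\quad p_H,\quad p_{H\cap G''},\quad p_{G''}$$

differ by at most $E_{j-1}$. Interpolation in the third direction gives (6).

Now let $G''$ be a good slice in the second or third active direction. By (6), $|p_G-p_{G''}|\le E'$ where $G''$ meets the $2n$ slices that define $p_G$. Thus $|p_G-p_{G''}|\le\Lambda E'$ on all of $G''$. If $G'$ is a good slice in the first direction, it follows that $|p_G-p_{G'}|\le(\Lambda+1)E'$ where $G'$ meets the good slices of the second direction. One more interpolation proves (5).

**Decoding the system.** Replace each table by its polynomial for the whole grid. Consider a family with direction $k$. Starting from the whole grid, repeatedly slice in the highest free direction other than $k$, and keep the good slices, until planes are reached. These planes contain direction $k$. By (5), the decoded polynomials are within $2^{O(m)}\eta$ of the tables on each of them. So the decoded polynomials satisfy (4) within $2^{O(m)}\eta$ on these planes.

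The difference of the two sides of (4) has degree less than $3n$, and every slicing step kept at least $6n$ slices. Interpolating back through the $m-2$ steps shows that (4) holds within $2^{O(m)}\eta$ on all of $[q]^m$. Its right-hand side vanishes on $[n]^m$, so all equations (3) hold within $N^{O(1)}\eta$.

The cycles of $\pi$ have length at most $3N$. Hence the values of $Z_0$ at the slots of one variable differ by at most $N^{O(1)}\eta$. Reading each variable from one of its slots proves the error bound in (b). The subgrids have total volume $(2q)^m$, so decoding takes time $m^{O(1)}(2q)^m=O(17^mN)$. ∎

### 4.2 Doubling the Tolerated Fraction

We follow the plan of Dinur's gap amplification [14], with walks of random length as in [26], and with the linearity test of [7] in an approximate form (cf. [17]). The usual analysis decodes by plurality vote over a finite alphabet. We decode by medians and rely on a simple fact. If a number is more than $\eta$ away from a median of a distribution, then it is more than $\eta$ away from a sample with probability at least $1/2$.

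We use standard expanders [20]. For an absolute constant $\Delta_0\ge4$ and every number of vertices, one can construct in linear time a $\Delta_0$-regular multigraph whose walk matrix has norm at most $1/2$ on vectors with sum zero. In such a graph, every set $X$ of at most half the vertices has at least $|X|$ outgoing edges.

**Lemma 3.** *There are absolute constants $K$ and $\nu_0\in(0,1)$ with the following property. Let $S$ be an elementary system with $M$ equations, in which every variable fills at most $D$ slots. In time $O(M)$ one can construct an elementary system $S'$ with between $M$ and $KM$ equations, in which every variable fills at most $K$ slots, such that:*

*(a) A solution of $S$ of size $R$ yields a solution of $S'$ of size $KR$.*

*(b) From any $z'$ with $\mathrm{viol}_\eta(z')=\nu\le\nu_0$, one can compute in time $O(M)$ a vector $z$ with $\mathrm{viol}_{KD\eta}(z)\le\nu/2$.*

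*Proof.* The construction has an integer parameter $t$, which is fixed at the end. The constants $\Delta,\lambda,c_0,c_1,c_2$ below do not depend on $t$.

**The graph.** Regard the slots as separate unknowns. Connect the slots of each variable by an expander, and call its edges *links*. Form a graph whose vertices are the $M$ equations. Its edges are the links, the edges of an expander on all $M$ vertices, and enough loops to make it regular of degree $\Delta=4\Delta_0+1$. Every vertex has a loop. The walk matrix has norm at most $\lambda=1-\Delta_0/(2\Delta)$ on vectors with sum zero.

The *constraints at a vertex* $u$ are its own equation and the equalities along the links at $u$. Each involves at most three slots, and these belong to neighbors of $u$. A vertex *sees* the slots of all vertices within distance $t+1$. It sees a constraint if it sees all slots of that constraint.

A *random pair* $(a,b)$ consists of the endpoints of a random walk with uniform start and with length uniform in $\{0,\dots,2t\}$. Both endpoints are uniformly distributed.

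**The new system.** Let $I_a$ consist of the slots seen by $a$ and an extra index $0$. A *view* of $a$ is a vector $f_a\in\mathbb R^{I_a}$ with $f_a(0)=1$. Each constraint seen by $a$ has the form $\langle e,f_a\rangle=0$ with $e\in\{0,\pm1\}^{I_a}$.

Let $k=k(t)$ bound both $|I_a|$ and the number of constraints seen by $a$. Call an integer vector $r$ *short* if $\|r\|_\infty\le k$. Choose $W\ge k$ so large that a short translation changes the uniform distribution on $B_a=\{-W,\dots,W\}^{I_a}$ by at most $1/100$ in total variation.

The new unknowns are $H_a(x)$ for $x\in\{-3W,\dots,3W\}^{I_a}$. Write $\partial_rH_a(x)=H_a(x+r)-H_a(x)$, and let $e_v$ denote the unit vectors. Draw a random pair $(a,b)$. Then draw, independently and uniformly, points $x,y\in B_a$ and $x'\in B_b$, a subset of the constraints seen by $a$, and a subset of the slots seen by both $a$ and $b$. Let $r$ be the sum of the chosen constraint vectors, and let $s$ be the indicator vector of the chosen slots. The four tests are

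$$\begin{aligned}
&\text{(T1)}\quad H_a(x)+H_a(y)=H_a(x+y), &\qquad&\text{(T2)}\quad \partial_{e_0}H_a(x)=1,\\
&\text{(T3)}\quad \partial_rH_a(x)=0, &&\text{(T4)}\quad \partial_sH_a(x)=\partial_sH_b(x').
\end{aligned}$$

All probabilities are multiples of $1/(K'M)$ for an integer $K'$ that depends only on $t$. List the tests with the corresponding multiplicities. By Lemma 1 and repetition, replace each test by exactly $c_0$ elementary equations. This is $S'$.

The bounds on its size and on the number of slots hold with a constant depending on $t$. For (a), let the $f_a$ be the views of a solution, and put $H_a(x)=\langle x,f_a\rangle$.

Now let $z'$ be as in (b). For some $\eta_0=O(\eta)$, each of the four tests fails to hold within $\eta_0$ with probability at most $\nu'=4c_0\nu$. We decode in three steps.

**From tables to views.** For short $r$, let $g_a(r)$ be a median of $\partial_rH_a(x)$ over $x\in B_a$. Put $f_a(v)=g_a(e_v)$ for every slot $v$ seen by $a$. Call $a$ *sound* if, given $a$, each of (T1) and (T2) fails with probability at most $1/100$. At most a fraction $200\nu'$ of the vertices are unsound.

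Let $a$ be sound and $r$ short. With probability at least $0.96$, (T1) holds within $\eta_0$ at both $(x+r,y)$ and $(x,y+r)$. In that case $|\partial_rH_a(x)-\partial_rH_a(y)|\le2\eta_0$. The fact about medians gives

$$\Pr_x\big[\,|\partial_rH_a(x)-g_a(r)|>2\eta_0\,\big]\le0.08.\tag{7}$$

Let $r$, $s$, and $r+s$ be short. In the identity

$$\partial_{r+s}H_a(x)=\partial_rH_a(x+s)+\partial_sH_a(x),$$

the three terms are within $2\eta_0$ of $g_a(r+s)$, $g_a(r)$, and $g_a(s)$ with probability at least $0.75$. Hence $|g_a(r+s)-g_a(r)-g_a(s)|\le6\eta_0$.

Also $g_a(0)=0$, and (T2) gives $|g_a(e_0)-1|\le3\eta_0$. Building $r$ from at most $k^2$ unit steps and using (7), we obtain for every short $r$

$$\Pr_x\big[\,|\partial_rH_a(x)-\langle r,f_a\rangle|>\eta'\,\big]\le0.08,\qquad \eta'=11k^2\eta_0.\tag{8}$$

Put $\eta_1=6\eta'$. Call a pair $(a,b)$ *rejected* if $f_a$ violates a constraint seen by $a$ by more than $\eta_1$, or if $f_a$ and $f_b$ differ by more than $\eta_1$ at a common slot.

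If one number in a list exceeds $6\eta'$ in absolute value, then a random subset sum exceeds $3\eta'$ in absolute value with probability at least $1/2$. By (8), a rejected pair of sound vertices therefore fails (T3) or (T4) with probability at least $0.42$. Thus

$$\Pr[(a,b)\text{ is rejected}]\le400\nu'+2\nu'/0.42\le c_1\nu.\tag{9}$$

**From views to slots.** Let $v$ be a slot. Start a walk at the vertex of $v$, with length uniform in $\{0,\dots,t-1\}$. Let $\bar f(v)$ be a median of $f_a(v)$, where $a$ is the endpoint. Let $F$ be the set of vertices at which $\bar f$ violates a constraint by more than $4\eta_1$, and put $\varphi=|F|/M$.

Fix $u\in F$ and such a constraint. Let $a$ and $b$ be the endpoints of two independent walks from $u$, with lengths uniform in $\{0,\dots,t\}$. Both see the constraint. We claim that $(a,b)$ is rejected with probability at least $1/(4\Delta)$.

Condition on $a$. If $f_a$ violates the constraint by more than $\eta_1$, the pair is rejected. Otherwise $|f_a(v)-\bar f(v)|>\eta_1$ for some slot $v$ of the constraint. With probability at least $1/(2\Delta)$, the walk to $b$ has positive length and first moves to the vertex of $v$. Its remaining length is then uniform in $\{0,\dots,t-1\}$. By the fact about medians, $|f_a(v)-f_b(v)|>\eta_1$ with conditional probability at least $1/2$. This proves the claim.

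Now let $u_0,\dots,u_l$ be the walk that defines a random pair. If the pair is rejected, let $X$ count the positions $i$ with $u_i\in F$, $i\le t$, and $l-i\le t$. Otherwise let $X=0$. The pairs $(i,l-i)$ in question range over $\{0,\dots,t\}^2$, and the walk is reversible. Hence

$$\mathbb E X\ge\frac{(t+1)^2}{2t+1}\cdot\frac{\varphi}{4\Delta}\ge\frac{t\varphi}{8\Delta}.$$

On the other hand, $X$ is at most the number of visits to $F$ when the walk is continued to length $2t$. The spectral bound gives

$$\mathbb E X^2\le\sum_{i,j=0}^{2t}\varphi\big(\varphi+\lambda^{|i-j|}\big)\le9t^2\varphi^2+\frac{6t\varphi}{1-\lambda}.$$

By the Cauchy–Schwarz inequality, the pair is rejected with probability at least $c_2\min\{t\varphi,1\}$. Choose $\nu_0<\min\{1,c_2/c_1\}$. Then (9) implies

$$\varphi\le\frac{c_1\nu}{c_2t}.\tag{10}$$

**From slots to variables.** Delete the links that $\bar f$ violates by more than $4\eta_1$. There are at most $\Delta\varphi M$ of them. Give each variable the value of $\bar f$ at a slot in a largest remaining component of its expander. By edge expansion, at most $2\Delta\varphi M$ slots lie outside the chosen components. Inside a component, values differ by at most $4D\eta_1$.

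Thus all but a fraction $(1+2\Delta)\varphi$ of the equations of $S$ hold within $4(1+3D)\eta_1$. By (10), this fraction is at most $\nu/2$ for a sufficiently large absolute constant $t$. Fix this $t$, and then choose $K$. All medians are taken over sets of constant size, so decoding takes linear time. ∎

### 4.3 Combining the Stages

*Proof of Theorem 2.* Apply Lemma 2. Then apply Lemma 3 a total of $\lceil\log_2(1/\nu_1)\rceil\le4m+O(1)$ times. Size and running time are

$$O\big((17K^4)^mN\big)=O\big(N^{1+\log_n(17K^4)}\big).$$

Since $K$ is absolute, we can choose $n$ with $\log_n(17K^4)\le\gamma$. Solutions grow by a factor $N^{O(1)}K^{O(m)}=N^{O(1)}$.

In decoding, each application of Lemma 3 halves the violated fraction, so that it ends below $\nu_1$. The round applied to $S_1$ multiplies the tolerance by $N^{O(1)}$. Every other round has $D\le K$ and multiplies it by at most $K^2$. Lemma 2(b) completes the proof. ∎

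With longer equations, it is already hard to satisfy one percent of them.

**Corollary 1.** *Let $\rho\in(0,1)$. In Theorem 2(b) it suffices that a fraction $\rho$ of the equations hold within $\eta$, if $S'$ may be an integer system whose coefficients, terms per equation, and occurrences per variable are bounded in terms of $\rho$. The implied constants then also depend on $\rho$.*

*Proof.* Place an expander on the equations given by Theorem 2. For each walk through $u$ equations $\mathcal E_0,\dots,\mathcal E_{u-1}$ and each $x\in\{1,\dots,\lceil2u/\rho\rceil\}$, write down the equation $\sum_sx^s\mathcal E_s$. Suppose that a fraction $\rho$ of these hold within $\eta$. Then at least a fraction $\rho/2$ of the walks have $u$ values of $x$ for which this is the case. Inverting a Vandermonde matrix shows that all equations on such a walk hold within $O(\eta)$.

A walk stays in a set of density at most $1-\nu_0$ with probability at most $(1-\nu_0/2)^{u-1}$ [20]. For a large constant $u$ this is less than $\rho/2$. Hence $\mathrm{viol}_{O(\eta)}\le\nu_0$. ∎

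## 5 From Equations to Training Sets

We use one class for each variable and one for each homogeneous equation. Two nearby examples with different labels force two scores to be almost equal at a point, and this is a linear equation in the weights. To let any equation touch any variable, we start from a version of the classical Voronoi diagram of points on two skew lines, in which each cell of one family borders each cell of the other. The analysis of an equation uses only a constant number of examples, so that mistakes elsewhere cannot affect it.

**Lemma 4.** *Let an elementary system with $M\ge2$ equations have a solution of size $R$, and let $R$ and $1/\eta$ be given positive integers. In time $O(M)$ one can construct a training set in $[-1,1]^3$ that consists of one block of 48 examples per equation and has a class for each variable. Its denominators and its inverse margin are at most $(MR/\eta)^{O(1)}$. From any linear machine one can compute in time $O(M)$ a vector $z$ such that every equation whose block is classified correctly holds within $\eta$ at $z$.*

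*Proof.* We work in $\mathbb R^3$ and rescale to the cube at the end. Number the variables and the equations with positive integers up to $3M$. There are three reference classes $A_0,B_0,B_{-1}$, a class $A_i$ for each variable $i$, and a class $B_j$ for each homogeneous equation $j$. Define the base scores

$$h_{A_i}(x)=2ix_1-i^2+x_3,\qquad h_{B_j}(x)=2jx_2-j^2,$$

and the points

$$p_{ij}(s,t)=\big(i+s,\;j+t,\;j^2+2jt-i^2-2is\big).$$

For $|s|,|t|\le1/4$, the base scores of $A_i$ and $B_j$ agree at $p_{ij}(s,t)$ and exceed all others by at least $1/2$.

A *contact* of classes $c,c'$ at $p$ is the pair of examples $(p+\tau v,c)$ and $(p-\tau v,c')$. Here $v=e_3$, except in one case stated below. Its *contact equation* for affine scores $g$ is $g_c(p)=g_{c'}(p)$. The small parameters $\tau$ and $\delta$ are reciprocals of integers and are chosen later.

**The blocks.** We list the examples of one block. Along the way we solve its contact equations under the normalization $g_{B_0}=0$.

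*Reference classes.* For $j\in\{0,-1\}$, take contacts of $A_0,B_j$ at $p_{0j}(0,0)$, $p_{0j}(\frac14,0)$, and $p_{0j}(0,\frac14)$. They say that $g_{A_0}=\lambda h_{A_0}$ and $g_{A_0}-g_{B_{-1}}=\lambda'(h_{A_0}-h_{B_{-1}})$ for some $\lambda,\lambda'$. Add a contact of $B_0,B_{-1}$ at $(0,-\frac12,-1)$, with $v=e_2$. It says that $\lambda'=\lambda$. Thus $g=\lambda h$ on the reference classes.

*Variables.* For each variable $i$ of the equation, take contacts of $A_i,B_0$ at $p_{i0}(0,0)$ and $p_{i0}(0,\frac14)$, and a contact of $A_i,B_{-1}$ at $p_{i,-1}(0,0)$. These three points affinely span the plane $x_1=i$. The contacts therefore say that, for some $\zeta_i$,

$$g_{A_i}=\lambda h_{A_i}+\zeta_i(x_1-i).\tag{11}$$

Add the two *bounding examples* $p_{i0}(\pm\frac14,0)+\frac14e_3$ with label $A_i$. At these points (11) takes the values $(\lambda\pm\zeta_i)/4$.

*An equation $z_i=1$.* Take a contact of $A_i,B_0$ at $p_{i0}(\frac14,0)-\frac\delta4e_3$. It says that $\zeta_i=\delta\lambda$.

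*An equation $\sum_r\epsilon_rz_{i_r}=0$ with number $j$.* Put $\theta=1/(100M^2)$. Take contacts of $A_0,B_j$ at $p_{0j}(0,0)$ and $p_{0j}(\frac14,0)$. They say that, for some $\xi,\xi'$,

$$g_{B_j}=\lambda h_{B_j}+\xi(x_2-j)+\xi'\theta\,(h_{B_j}-h_{A_0}).\tag{12}$$

Let $(a_1,a_2,a_3)=(\epsilon_1,-\epsilon_2/2,\epsilon_3)$. For $r=1,2,3$ put

$$\psi_r=\frac{i_r^2}{1-2a_r\theta i_r},\qquad s_r=a_r\theta\psi_r,\qquad t_r=(r-2)\theta\psi_r,$$

and take a contact of $A_{i_r},B_j$ at $p_{i_rj}(s_r,t_r)$. We have $|s_r|,|t_r|\le1/4$. At this point $h_{B_j}-h_{A_0}=i_r^2+2i_rs_r=\psi_r$. After division by $\theta\psi_r$, the contact equation reads

$$a_r\zeta_{i_r}=(r-2)\xi+\xi'.$$

These three equations can be solved for $\xi,\xi'$ exactly when $\sum_r\epsilon_r\zeta_{i_r}=0$. In that case $|\xi|,|\xi'|\le2\max_r|\zeta_{i_r}|$.

A block has at most 21 contacts and 6 bounding examples. We pad it to 48 examples by repetition. We have shown that in every solution of its contact equations with $\lambda\ne0$, the numbers $\zeta_i/(\delta\lambda)$ satisfy the elementary equation exactly.

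**Separability.** Let $z^*$ be a solution of size $R$. Define $g$ by (11) and (12), with $\lambda=1$ and $\zeta_i=\delta z_i^*$. All contact equations hold. At all contact points and bounding examples, every score differs from its base score by $O(\delta RM)$.

Take $\delta=1/(c_3RM)$ with a large absolute integer $c_3$. Then the bounding examples are classified with score gap at least $1/8$. At each contact point, the two scores concerned exceed all others by at least $1/4$, and their difference grows at rate at least $1/2$ along $v$. All gradients are $O(M)$. If $\tau$ is at most a small multiple of $1/M$, every example is therefore classified correctly with score gap at least $\tau/2$. Rescaling the inputs and normalizing the machine costs a factor $M^{O(1)}$.

**Decoding.** Given any linear machine $g$, subtract $g_{B_0}$ from all scores, and set

$$\lambda(g)=\frac{\partial g_{A_0}}{\partial x_3},\qquad z_i=\frac{1}{\delta\lambda(g)}\Big(\frac{\partial g_{A_i}}{\partial x_1}-2i\lambda(g)\Big).\tag{13}$$

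If $\lambda(g)=0$, set $z=0$. Formula (13) does not change when $g$ is multiplied by a positive number.

Suppose that a block is classified correctly. The scores of its classes are not all zero, because both $A_0$ and $B_0$ are predicted somewhere. Scale $g$ so that the vector of their coefficients has norm 1. At each contact, $g_c-g_{c'}$ is non-negative at $p+\tau v$ and non-positive at $p-\tau v$. So every contact equation of the block holds within $2\tau$.

Below, $U$ stands for factors of size $(MR)^{O(1)}$ that do not depend on $\tau$. The contact equations of the block form a matrix of bounded size, which becomes an integer matrix with entries at most $U$ after denominators are cleared. The product of the squared non-zero singular values of an integer matrix is a positive integer. Hence the smallest non-zero singular value is at least $1/U$. There is thus an exact solution $\hat g$ of the contact equations within distance $U\tau$ of $g$. Let $\lambda$ and $\zeta_i$ be its parameters.

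The bounding examples are classified correctly by $g$, which gives $|\zeta_i|\le\lambda+U\tau$. By (11) and (12),

$$1-U\tau\le\|\hat g\|\le U\big(|\lambda|+\max_i|\zeta_i|\big).$$

If $\tau$ is a sufficiently small inverse polynomial in $MR$, these inequalities imply $\lambda\ge1/U$. The values (13) are then within $U\tau$ of $\zeta_i/(\delta\lambda)$. So the equation holds within $U\tau$ at $z$. It remains to take $\tau=\eta(MR)^{-c_4}$ for a large absolute integer $c_4$. ∎

*Proof of Theorem 1.* By Lemma 1, the instance becomes an elementary system with $O(N\log N)$ equations and a solution of polynomial size. Apply Theorem 2 with $\gamma/2$ in place of $\gamma$. We obtain a system with $M$ equations, where $N\le M=O(N^{1+\gamma})$, and a known polynomial bound $R$ on the size of a solution.

Apply Lemma 4, with $1/\eta$ a sufficiently large power of $N$. The training set has $\ell=48M$ examples and $d\ge M/K$ classes. It is $\beta$-regular for some $\beta$ depending on $\alpha$ and $\gamma$.

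Put $\varepsilon_0=\nu_0/48$. A machine with at most $\varepsilon_0\ell$ mistakes errs on at most $\nu_0M$ blocks. Lemma 4 then gives an assignment with $\mathrm{viol}_\eta\le\nu_0$. Theorem 2(b) and Lemma 1 turn it into a vector $z$ with $\|Az-b\|_\infty\le N^{O(1)}\eta\le N^{-\alpha}$. ∎

## 6 Comparison of the Machines

The data term in (2) is $C\ell$ times the average loss. An additive error of order $C\ell$ in the objective thus corresponds to constant accuracy in the average loss.

**Corollary 2.** *Assume Hypothesis Q, and let $\kappa<2$. There is a $\beta$ such that no randomized algorithm performs any of the following tasks on all $\beta$-regular training sets in time $O(\ell^\kappa)$.*

*(i) Find a linear machine with training error at most $\varepsilon_0$.*

*(ii) Minimize the linear WW or CS objective to within $\varepsilon_0C\ell/4$, for a suitable $C=\ell^{O(1)}$.*

*(iii) Do the same for the bias-free WW or CS machine with Gaussian kernel $\exp(-\sigma\|x-x'\|^2)$, for suitable $C,1/\sigma=\ell^{O(1)}$. Here the scores are to be returned as kernel expansions with polynomially bounded coefficients and centers in the cube.*

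*Proof.* For (i), use Theorem 1 with $\gamma$ so small that $(1+\gamma)\max\{\kappa,1\}<2$. We reduce (i) to the other two tasks. Put

$$\mu=\ell^{-\beta},\qquad \sigma=\frac{\varepsilon_0\mu^2}{10^4\,\ell},\qquad C=\frac{4}{\varepsilon_0\sigma\mu^2}.$$

In (ii), a separating machine scaled by $1/\mu$ has zero loss. So the optimum is at most $1/(2\mu^2)\le\varepsilon_0C/4$, and the returned machine has total loss at most $\varepsilon_0\ell/2$. Each mistake costs at least 1.

In (iii), we use the fact that a wide Gaussian kernel behaves like a linear one [21]. The functions $\sqrt{(2\sigma)^{|k|}/k!}\;x^ke^{-\sigma\|x\|^2}$, with $k\in\mathbb N_0^3$, form an orthonormal basis of its Hilbert space [27]. In particular, $e^{-\sigma\|x\|^2}(\langle w,x\rangle+b)$ has squared norm $b^2+\|w\|^2/(2\sigma)$. A separating machine multiplied by $(2/\mu)e^{-\sigma\|x\|^2}$ has zero loss, so the optimum is at most $1/(\sigma\mu^2)=\varepsilon_0C/4$.

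The returned scores therefore satisfy $\|h_c\|^2\le C\ell$, and all but $\varepsilon_0\ell$ examples have loss below $1/2$. By the Cauchy–Schwarz inequality, $e^{\sigma\|x\|^2}h_c(x)$ differs on the cube from its affine Taylor polynomial at 0 by at most

$$\|h_c\|\sqrt{e^{6\sigma}-1-6\sigma}\le6\sigma\sqrt{C\ell}<1/8.$$

These affine functions classify all examples of loss below $1/2$ correctly, with score gap at least $1/4$. They can be computed to sufficient accuracy in time nearly linear in the length of the output. ∎

Part (i) also covers learning from random examples, because we can sample from the training set. Under Hypothesis Q, no PAC learner that outputs linear machines runs in time $f(\varepsilon)\,d^\kappa$ times a polynomial in $\log(d/\mu)$ and the bit length of the examples, for any $\kappa<2$ and any function $f$ of the target error $\varepsilon$. The obstacle is computational, since $O(d)$ examples suffice at constant error [11].

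On regular sets, $\ell^2$ has the order of $\ell d$, the cost of evaluating all scores one by one. In three dimensions, however, training does not have to pay this cost. The next statement combines standard tools, and its proof is given in appendix A.

**Proposition 1.** *Let $\gamma>0$, and let $C$ and $1/\varepsilon$ be polynomially bounded in $\ell$. On every training set in $[-1,1]^3$, the linear OVA and LLW objectives can be minimized to within $\varepsilon$ in time $O(\ell^{3/2+\gamma})$.*

## 7 Discussion and Conclusions

A linear machine that fits most of a separable three-dimensional training set can be made to reveal the solution of an arbitrary polynomially bounded sparse linear system. Under Hypothesis Q, the worst-case gap in training time between linear OVA and the linear WW and CS machines is therefore intrinsic. No choice of working sets removes it, and neither does stopping at a sufficiently small constant accuracy.

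Solving a single optimization problem for all classes is not what causes the gap. The LLW machine was the slowest in the experiments of [15], yet it obeys the same upper bound as OVA. The number of slack variables is not the cause either, since the lower bound is the same for WW and CS. The property that forces the cost is that a method returns an accurate rule of the form (1) whenever the data are separable. The LLW machine lacks this property, in line with its failures on low-dimensional problems reported in [16].

The results have limits. The lower bounds are conditional and concern worst-case data with $d=\Theta(\ell)$ classes. The constant $\varepsilon_0$ obtained from the proof is very small. Corollary 2(iii) concerns wide Gaussian kernels only, and Proposition 1 concerns the linear kernel only. Nothing is claimed about learners with other decision rules, such as one-vs-one voting. It remains open how large $\varepsilon_0$ can be made, and whether Theorem 1 holds in the plane.

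Theorem 2 does not refer to classification. It may also be useful for other fitting problems in which a solver is allowed to discard part of its input.

## A Subquadratic Training of the OVA and LLW Machines

We prove Proposition 1. Both objectives have the form $\sum_cF_c(\theta_c)$, with $\theta_c=(w_c,b_c)\in\mathbb R^4$ and convex functions $F_c$. The LLW machine adds the constraint $\sum_c\theta_c=0$.

Each problem has an optimal solution with all $\theta_c$ in a cube $\Omega$ of polynomial size centered at 0. Indeed, comparison with the zero machine bounds the $w_c$. For OVA, we may assume $|b_c|\le1+\|w_c\|_1$. For LLW, the loss of any example from another class bounds $b_c$ from above, and the constraint then bounds it from below.

### A.1 Problems for a Single Class

We use the following result [8]. For $\ell$ weighted points in $\mathbb R^3$, any $\ell\le s\le\ell^3$, and any $\gamma'>0$, a data structure built in time $O(s^{1+\gamma'})$ returns the total weight in a query halfspace in time $O(\ell^{1+\gamma'}/s^{1/3})$. We take $s=\ell^{3/2}$ and give the point $x$ the weight $(x,1)$.

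One query yields the value and a subgradient of $\sum_{(x,y)\in T}[\langle w,x\rangle+b+\text{const}]_+$. The terms of the $\ell_c$ examples of class $c$ are then corrected directly. So $F_c$ and a subgradient can be evaluated in time $O(\ell^{1/2+\gamma'}+\ell_c)$.

The ellipsoid method minimizes $F_c$, plus any linear function with polynomially bounded coefficients, over $\Omega$ to inverse polynomial accuracy with $O(\log\ell)$ evaluations. Doing this for all $d\le\ell$ classes takes time $O(\ell^{3/2+\gamma'}\log\ell)$. For small $\gamma'$ this proves the claim for OVA.

### A.2 The Sum-to-Zero Constraint

Let $F^*$ be the LLW optimum. Let $\Gamma$ be a polynomial bound on the Lipschitz constants of the $F_c$ on $2\Omega$ with respect to $\|\cdot\|_1$. For $\theta\in\Omega^d$, subtracting the mean from every $\theta_c$ gives a feasible point whose objective is at most

$$\Phi(\theta)=\sum_cF_c(\theta_c)+\Gamma\Big\|\sum_c\theta_c\Big\|_1.$$

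It suffices to find $\theta$ with $\Phi(\theta)\le F^*+\varepsilon$.

Run the ellipsoid method on multipliers $u\in[-\Gamma,\Gamma]^4$. If the current center lies outside this cube, cut with a face. At a center $u^t$ inside the cube, minimize each $F_c(\cdot)+\langle u^t,\cdot\rangle$ over $\Omega$ to within $\varepsilon/(2d)$. The results $\theta_c^t$ define the affine function

$$G_t(u)=\sum_cF_c(\theta^t_c)+\Big\langle u,\sum_c\theta_c^t\Big\rangle.$$

Comparison with an optimal solution gives $G_t(u^t)\le F^*+\varepsilon/2$. If $G_t$ is constant, then $\theta^t$ is feasible and we are done. Otherwise keep the halfspace $G_t(u)\ge G_t(u^t)$.

No point of the cube with $\min_tG_t(u)>F^*+\varepsilon/2$ is ever discarded. The $G_t$ have polynomially bounded slopes. If $\min_tG_t$ exceeded $F^*+\varepsilon$ anywhere on the cube, a set of inverse polynomial volume would therefore survive. After $O(\log\ell)$ steps the ellipsoid is too small for this, so $\max_u\min_tG_t(u)\le F^*+\varepsilon$.

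By duality, a linear program of logarithmic size yields convex weights $\omega_t$ with $\max_u\sum_t\omega_tG_t(u)\le F^*+\varepsilon$. Convexity of the $F_c$ gives $\Phi(\sum_t\omega_t\theta^t)\le F^*+\varepsilon$. The total cost is that of $O(\log\ell)$ rounds of section A.1, which proves the claim for LLW. ∎
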